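# Short Proofs for Low-dimensional Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dohmatob, Guo and Goibert (2022) bounded from below the fooling rate of an attacker confined to a subspace. We give short, self-contained proofs of their bounds. First, we obtain their main theorem, on classifiers with Lipschitz gradients, from one integral along a segment and a union bound. The hypotheses and constants are unchanged. The same segment handles locally almost-affine classifiers. Next, we prove their bound for compact decision-regions, with a better exponent, from the inequalities of Jensen and Cauchy–Schwarz. This proof uses neither the Riesz–Sobolev rearrangement inequality nor estimates for spherical caps. Finally, we show by counterexamples that the almost-affine and compact statements each need one correction.

## 1 Introduction

A small change to an input can alter the prediction of a classifier, even when the change must lie in a low-dimensional subspace or along one direction shared by all inputs (Moosavi-Dezfooli et al., 2017). Dohmatob, Guo and Goibert (2022), henceforth DGG, explain these low-dimensional adversarial perturbations (LDAPs) through lower-bounds on the fooling rate.

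We take their main theorem to be the one in their Section 4.2, on Lipschitz gradients. They also present the theorems of their Sections 5 and 6.2 as main contributions, so we treat all three. References are to the arXiv text. We have not checked whether the 2023 conference version amends the statements.

### 1.1 Main contributions

**– Smooth decision-regions.** We prove the main theorem at full strength, with no auxiliary lemma (Theorem 1). The argument also gives the almost-affine bound (Theorem 2). The printed version of that bound lacks a factor $\alpha$ and is false without it.

**– Compact decision-regions.** We prove the compact-region bound without comparing the region to a ball (Theorem 3). This is the larger simplification, since it removes the only deep tool behind the three theorems. We obtain the stated bound for all budgets $\varepsilon<4R$, where $R$ is the radius of a ball with the volume of the region. For $\varepsilon\ge4R$, DGG assert a fooling rate of exactly $1$. This is false in every dimension $d\ge2$ (Proposition 4), and we prove a rate exponentially close to $1$ instead.

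### 1.2 Literature overview

Fawzi et al. (2016) estimated the distance to the decision-boundary along a random subspace under curvature assumptions. Godfrey et al. (2023) followed up on DGG with experiments and an $\ell^p$ calculation for linear models. We know of no proofs of the three theorems other than those of DGG.

For smooth classifiers, the underlying estimate is the classical descent lemma (Nesterov, 2004, Lemma 1.2.3). Single gradient steps were used for random networks by Bubeck et al. (2021), and the projected-gradient direction is the one DGG use. Their Appendix B.2 sketches a one-step argument, which is the closest precursor of our proof. The sketch is incomplete: its step need not respect the budget, and its upper bound on $f$ is positive whenever $\varepsilon>2/L$. Our changes are to argue by contraposition and to truncate the step.

For compact regions, we borrow the heat-semigroup approach to isoperimetry of Varopoulos (1989) and Ledoux (1994); see also Baudoin and Kelleher (2016, Section 3.3). Lemma 6 consists of two standard facts from that approach. The convexity in Lemma 5 is familiar from the theory of chord-length distributions (Matheron, 1975). We prove all of these facts below. Our contribution is to combine them: chord convexity converts a Gaussian perturbation into an attack with a hard budget, at no loss.

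## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $|K|$ for Lebesgue measure, and $\Pi_V$ for the orthogonal projection onto $V$. The closed unit ball $B_d$ has volume $\omega_d$ and boundary $\mathcal S_{d-1}$. Also, $t_+=\max(t,0)$.

### 2.1 Binary classification and adversarial examples

A classifier splits $\mathbb R^d$ into a negative decision-region $C$ and a positive one $C'=\mathbb R^d\setminus C$. In Sections 4 and 5, $C=\{f\le0\}$ for a differentiable $f:\mathbb R^d\to\mathbb R$. The gradient direction and the margin at $x\in C'$ are
$$
\eta(x)=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad m_f(x)=\frac{f(x)}{\|\nabla f(x)\|}.
$$
Where the gradient vanishes, we put $\eta=0$ and $m_f=\infty$.

Throughout, $X$ denotes a data point **conditioned on lying in $C'$**. We omit this conditioning from the notation.

### 2.2 Low-dimensional adversarial perturbations

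The following notions are those of DGG.

**Definition 1 (Fooling rate).** Given a subspace $V$ and a budget $\varepsilon\ge0$, a point $x\in C'$ is *fooled* if $x+w\in C$ for some $w\in V$ with $\|w\|\le\varepsilon$. Set
$$
\mathrm{FR}(V;\varepsilon)=\mathbb P_X(X\text{ is fooled}).
$$
For a unit vector $v$, set $\mathrm{FR}(v;\varepsilon)=\mathrm{FR}(\mathbb Rv;\varepsilon)$.

**Definition 2 (Adversarially viable subspace).** Let $\alpha\in(0,1]$ and $\delta\in[0,1)$. A subspace $V$, either fixed or drawn independently of $X$, is *$(\alpha,\delta)$-viable* if
$$
\mathbb P_{X,V}\big(\|\Pi_V\eta(X)\|\ge\alpha\big)\ge1-\delta.
$$

**Condition 1 (Strong gradients).** For some $\beta>0$ and $\gamma\in[0,1)$, we have $\mathbb P(\|\nabla f(X)\|\ge\beta)\ge1-\gamma$.

## 3 Summary of main results

**High-level overview.** All three proofs examine the points that are *not* fooled. For such a point $x$ and any unit vector $u\in V$,
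$$
x+[-\varepsilon,\varepsilon]\,u\subseteq C'.\tag{1}
$$

### 3.1 Smooth decision-regions

In the direction opposite to the projected gradient, $f$ decreases at a known rate. By (1) it stays positive, so the margin at $x$ must be large.

The full proof in DGG instead estimates the distance from $x$ to $C$ within $V$. It evaluates a constrained quadratic maximum using a Fenchel transform, Sion's minimax theorem and a Moreau envelope. It then separates two branches, solves a quadratic inequality, and applies a comparison lemma for random thresholds. None of these steps is needed here.

### 3.2 Compact decision-regions

The volume of the set of points satisfying (1) is convex in $\varepsilon$. By Jensen's inequality, a random direction is therefore at least as effective as a Gaussian shift of comparable size. By Cauchy–Schwarz, if a small Gaussian shift often stays in $C'$, a larger one must also do so fairly often. The small density of the larger shift limits how often this can happen. These observations replace both the rearrangement inequality and the separate analysis of the ball.

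## 4 Results for Lipschitz smooth decision-boundaries

**Condition 2 (Lipschitz gradients).** For some $L\in[0,\infty)$ and all $x,x'\in C'$, we have $\|\nabla f(x')-\nabla f(x)\|\le L\|x'-x\|$.

When $L=0$, a quotient with denominator $L$ is read as $+\infty$.

**Theorem 1 (The main theorem of DGG).** *Assume Condition 2, and let $V$ be $(\alpha,\delta)$-viable.*

*(A) For every $\varepsilon\ge0$,*
$$
\mathbb E_V\,\mathrm{FR}(V;\varepsilon)\ge
\mathbb P\left(m_f(X)\le\min\left(\frac{\alpha\varepsilon}{2},\frac{\alpha^2\|\nabla f(X)\|}{2L}\right)\right)-\delta.
$$

*(B) If Condition 1 also holds and $0\le\varepsilon\le\alpha\beta/L$, then*
$$
\mathbb E_V\,\mathrm{FR}(V;\varepsilon)\ge\mathbb P\big(m_f(X)\le\alpha\varepsilon/2\big)-\delta-\gamma.
$$

The proof is in Appendix A.

**Remark 1.** DGG apply a quadratic Taylor bound on all of $\mathbb R^d$, although Condition 2 concerns only $C'$. The global bound can fail. For example, let $f(x)=x$ for $x\ge0$ and $f(x)=e^x-1$ for $x<0$. Then $L=0$, but $f$ is not affine. By (1), our argument never leaves $C'$, so it also closes this gap.

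## 5 Results for locally almost-affine decision-regions

**Condition 3 (Bounded oscillation of gradients).** For some $\theta\ge0$ and $R_0\in(0,\infty]$, we have $\|\nabla f(x')-\nabla f(x)\|\le\theta$ whenever $x,x'\in C'$ and $\|x'-x\|\le R_0$.

**Theorem 2.** *Assume Conditions 1 and 3. Let $V$ be $(\alpha,\delta)$-viable, with $\overline\alpha:=\alpha-\theta/\beta>0$. For every budget $\varepsilon\le R_0$,*
$$
\mathbb E_V\,\mathrm{FR}(V;\varepsilon)\ge
\mathbb P\big(m_f(X)\le\overline\alpha\varepsilon\ \big|\ \|\nabla f(X)\|\ge\beta\big)-\delta-\gamma.
$$

The proof is in Appendix B.

**Remark 2 (The missing factor).** DGG print $1-\theta/(\alpha\beta)$, which equals $\overline\alpha/\alpha$, in place of $\overline\alpha$. To see that this version fails, take $f(x)=x_1$ on $\mathbb R^2$ and $X=(3/4,0)$ almost surely. Let $V$ be spanned by $(1/2,\sqrt3/2)$, and let $\varepsilon=1$. The hypotheses hold with $\alpha=1/2$, $\beta=1$, $\theta=\delta=\gamma=0$ and $R_0=\infty$. The printed bound equals $1$. However, an admissible perturbation lowers $f$ by at most $1/2$, so the fooling rate is $0$.

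## 6 Universal adversarial perturbations for compact decision-regions

Now let $K=C'$ be any compact set of positive volume, and let $X$ be uniform on $K$. Define $R=R(K)$ by $|K|=\omega_dR^d$.

### 6.1 The case of general compact bodies

DGG state that some direction $v$ satisfies $\mathrm{FR}(v;\varepsilon)\ge g_d(\varepsilon/(2R))$. They set $g_d(t)=1$ for $t\ge2$. For $0\le t<2$ they specify $g_d$ through the following lower bounds, which we take as its values:
$$
g_d(t)=
\begin{cases}
1-e^{-t^2d/8},& t<\sqrt{8/d},\\[2pt]
1-(t\sqrt d)^{-1}e^{-t^2(d-1)/8},& t\ge\sqrt{8/d}.
\end{cases}
$$

**Theorem 3.** *Let $v$ be uniform on $\mathcal S_{d-1}$.*

*(A) For $0\le\varepsilon<4R$,*
$$
\mathbb E_v\,\mathrm{FR}(v;\varepsilon)\ \ge\ 1-(4e)^{-d\varepsilon^2/(32R^2)}\ \ge\ g_d\big(\varepsilon/(2R)\big).
$$

*(B) For every $\varepsilon>0$,*
$$
\mathbb E_v\,\mathrm{FR}(v;\varepsilon)\ \ge\ 1-\left(\frac{\sqrt e\,R}{2\varepsilon}\right)^d.
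$$

*In particular, for each budget, some fixed direction satisfies the same bounds.*

The proof is in Appendix C.

### 6.2 The fooling rate need not reach one

**Proposition 4.** *For every $d\ge2$ and $M>0$, there are a compact set $K\subset\mathbb R^d$ of positive volume and a constant $c>0$ such that*
$$
\mathrm{FR}(v;\varepsilon)\le1-c\qquad\text{for all }v\in\mathcal S_{d-1}\text{ and }0\le\varepsilon\le M\,R(K).
$$

The proof is in Appendix D. Taking $M=4$ refutes the case $t\ge2$ of the printed statement. It also rules out reading $g_d(t)$ as the exact escape probability $1-|B_d\cap(B_d+tv)|/\omega_d$ of the ball, since that quantity tends to $1$ as $t\uparrow2$.

## 7 Concluding remarks

The three bounds follow from the segment (1), by integrating along it in the smooth cases and by measuring the set of its midpoints in the compact case. Rearrangement gives one thing that our method does not: it identifies the ball as the exact maximizer of the average overlap with random translates. The fooling-rate bounds do not require this information.

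# Appendix

## A Proof of Theorem 1: Lipschitz decision-boundaries

Fix $V$ and a point $x\in C'$ that is not fooled and satisfies $\|\Pi_V\eta(x)\|\ge\alpha$. Put $g=\|\nabla f(x)\|>0$. Let $u$ be the unit vector along $\Pi_V\nabla f(x)$, so that $u^\top\nabla f(x)\ge\alpha g$.

For $0\le s\le\varepsilon$, the point $x-su$ lies in $C'$ by (1). Condition 2 therefore gives $u^\top\nabla f(x-su)\ge\alpha g-Ls$. With $t=\min(\varepsilon,\alpha g/L)$, we have $f(x-tu)>0$ and $Lt\le\alpha g$, so
$$
f(x)\ >\ f(x)-f(x-tu)\ \ge\ \int_0^t(\alpha g-Ls)\,ds\ \ge\ \frac{\alpha gt}{2}.
$$
Dividing by $g$ yields $m_f(x)>\min\big(\alpha\varepsilon/2,\ \alpha^2g/(2L)\big)$.

Hence, on the margin event in (A), either $X$ is fooled or $\|\Pi_V\eta(X)\|<\alpha$. These alternatives have probabilities $\mathbb E_V\,\mathrm{FR}(V;\varepsilon)$ and at most $\delta$, respectively. This proves (A).

In (B), the minimum equals $\alpha\varepsilon/2$ whenever $\|\nabla f(X)\|\ge\beta$. That fails with probability at most $\gamma$, so (B) follows from (A). ∎

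## B Proof of Theorem 2: Locally almost-affine decision-regions

Take $x$, $g$ and $u$ as in Appendix A, and suppose $g\ge\beta$. By (1), the mean value theorem and Condition 3,
$$
f(x)\ >\ f(x)-f(x-\varepsilon u)\ \ge\ (\alpha g-\theta)\varepsilon\ \ge\ \overline\alpha g\varepsilon.\tag{2}
$$
Thus $m_f(x)>\overline\alpha\varepsilon$. Let $A=\{m_f(X)\le\overline\alpha\varepsilon\}$ and $G=\{\|\nabla f(X)\|\ge\beta\}$. The same union bound gives
$$
\mathbb E_V\,\mathrm{FR}(V;\varepsilon)+\delta\ \ge\ \mathbb P(A\cap G)\ \ge\ (1-\gamma)\,\mathbb P(A\mid G)\ \ge\ \mathbb P(A\mid G)-\gamma.\qquad∎
$$

**Remark 3 (ReLU networks).** It suffices that $f$ be locally Lipschitz and almost surely differentiable at $X$, with Condition 3 imposed where the gradients exist. Fix $0<t<\varepsilon$. For $y$ near $x$, the segment $y-[0,t]u$ lies in the open set $C'$ and within distance $R_0$ of $x$. By the theorems of Rademacher and Fubini, for almost every such $y$ the gradient exists almost everywhere on this segment. Integration gives $f(y)-f(y-tu)\ge(\alpha g-\theta)t$. Letting $y\to x$ and then $t\uparrow\varepsilon$ recovers (2).

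## C Proof of Theorem 3: Compact decision-regions

### C.1 Additional notations

Let $Z\sim N(0,I_d/d)$ be independent of $X$. For $r>0$, set
$$
p(r)=\mathbb P(X+rZ\in K).
$$

### C.2 Auxiliary lemmas

**Lemma 5 (From segments to Gaussian shifts).** *For $\varepsilon>0$, we have $1-\mathbb E_v\,\mathrm{FR}(v;\varepsilon)\le p(2\varepsilon)$.*

*Proof.* For a unit vector $v$ and $r>0$, let
$$
q_v(r)=\frac{|\{x:\ x+[0,r]v\subseteq K\}|}{|K|}.
$$
Translating from the midpoint of a segment to its endpoint shows that $1-\mathrm{FR}(v;\varepsilon)=q_v(2\varepsilon)$.

Consider a line parallel to $v$, and let $\ell_1,\ell_2,\dots$ be the lengths of the maximal nondegenerate intervals that $K$ contains on it. The set in the numerator meets this line in length $\sum_j(\ell_j-r)_+$. Integrating over lines shows that $q_v$ is convex and nonincreasing on $(0,\infty)$.

Write $Z=\rho v$, where $v$ is uniform on $\mathcal S_{d-1}$ and $\rho=\|Z\|$ is independent of $v$. Since $\mathbb E\rho^2=1$, we have $\mathbb E\rho\le1$. Monotonicity and Jensen's inequality give, for each $v$,
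$$
q_v(2\varepsilon)\ \le\ q_v(2\varepsilon\,\mathbb E\rho)\ \le\ \mathbb E_\rho\,q_v(2\varepsilon\rho)\ \le\ \mathbb P_{X,\rho}(X+2\varepsilon\rho v\in K).
$$
Now average over $v$. ∎

**Lemma 6 (Two Gaussian estimates).** *For $r>0$,*
$$
p(r)^2\le p(\sqrt2\,r)\qquad\text{and}\qquad p(r)\le(eR^2/r^2)^{d/2}.
$$

*Proof.* Let $Z'$ be an independent copy of $Z$. Apply Cauchy–Schwarz on $K$, and then enlarge the domain of integration:
$$
p(r)^2\le\frac1{|K|}\int_{\mathbb R^d}\mathbb P(x+rZ\in K)^2\,dx
=\frac1{|K|}\,\mathbb E\int_{\mathbb R^d}\mathbf 1_K(x+rZ)\,\mathbf 1_K(x+rZ')\,dx.
$$
After the substitution $y=x+rZ$, the right side is $\mathbb P(X+r(Z'-Z)\in K)$. This equals $p(\sqrt2\,r)$, because $Z'-Z$ has the law of $\sqrt2\,Z$.

The density of $Z$ is $c\,e^{-d\|z\|^2/2}$ for a constant $c>0$. Its integral over $B_d$ is at most $1$, so $c\,\omega_d\le e^{d/2}$. The density of $rZ$ is at most $c\,r^{-d}$. Therefore
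$$
p(r)\le c\,r^{-d}|K|=c\,\omega_d(R/r)^d\le(eR^2/r^2)^{d/2}.\qquad∎
$$

### C.3 Proof of Theorem 3

The case $\varepsilon=0$ is trivial, so let $\varepsilon>0$. For $n\in\{1,2,4,\dots\}$, iterating the first estimate of Lemma 6 gives $p(2\varepsilon)^n\le p(2\varepsilon\sqrt n)$. Lemma 5 and the second estimate then give
$$
1-\mathbb E_v\,\mathrm{FR}(v;\varepsilon)\ \le\ p(2\varepsilon)\ \le\ \left(\frac{eR^2}{4n\varepsilon^2}\right)^{d/(2n)}.\tag{3}
$$
Taking $n=1$ proves (B).

For (A), put $t=\varepsilon/(2R)$ and $s=dt^2/8=d\varepsilon^2/(32R^2)$. Since $\varepsilon<4R$, we can choose $n\in\{1,2,4,\dots\}$ with $8R^2<n\varepsilon^2\le16R^2$. The base in (3) is then at most $e/32$, which is less than $1/(4e)$ because $e^2<8$. The exponent is at least $s$. Thus the right side of (3) is at most $(4e)^{-s}$, proving the first inequality of (A).

It remains to compare with $g_d$. If $s<1$, then $(4e)^{-s}\le e^{-s}=1-g_d(t)$. If $s\ge1$, then $4^s\ge4s\ge\sqrt{8s}=t\sqrt d$, so
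$$
(4e)^{-s}\le(t\sqrt d)^{-1}e^{-t^2d/8}\le1-g_d(t).\qquad∎
$$

**Remark 4 (A single perturbation vector).** Definition 1 lets the step along $v$ depend on the input. The proof also supplies one vector for all inputs, at the cost of constant factors. Markov's inequality gives $\mathbb P(\|Z\|^2\le2)\ge1/2$. Conditioning on this event shows that some fixed $w$ with $\|w\|\le2\sqrt2\,\varepsilon$ satisfies $\mathbb P(X+w\in K)\le2p(2\varepsilon)$. For $0<\varepsilon<4R$, this is at most $2(4e)^{-s}$.

## D Proof of Proposition 4

We use Besicovitch's theorem: for every $d\ge2$, there is a compact set $E\subset\mathbb R^d$ of measure zero that contains a unit segment in every direction (Besicovitch, 1928; see Mattila, 2015, Chapter 11). It is needed only for this counterexample.

Let $K=E+\tau B_d$ with $\tau>0$. Since $E$ is compact and null, $|K|\to0$ as $\tau\downarrow0$. Fix $\tau$ so small that $M\,R(K)\le1/2$.

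Given $v\in\mathcal S_{d-1}$, let $x_v$ be the midpoint of a unit segment of $E$ in direction $v$. Every $x\in x_v+\tau B_d$ satisfies $x+[-1/2,1/2]v\subseteq K$. No such point is fooled along $v$ with a budget $\varepsilon\le1/2$. Hence
$$
\mathrm{FR}(v;\varepsilon)\le1-\frac{\omega_d\tau^d}{|K|}
$$
for all $v$ and all $\varepsilon\le M\,R(K)$. ∎
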